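\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}{Condition}
\newtheorem{krrcondition}{KRR Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{Randomized Quasi-Monte Carlo Features\\ That Inherit Every Convex Guarantee of Monte Carlo}
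\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo (MC) features have error bounds that hold in every dimension, while quasi-Monte Carlo (QMC) features converge faster when the dimension is small. We prove that one set of features can have both properties. For any distribution on $\R^d$, two exactly i.i.d.\ samples of size $m$ can be coupled so that they differ in at most $k\le m/\log m$ points and their pooled empirical measure has expected star discrepancy $O(k^{-1}\log^{d+3/2}m)$. The pooled rule has at most $m+k$ nodes. As an average of two MC rules, it is no worse than MC with $m$ nodes for every convex error criterion, every kernel and every dimension, with constant one. The largest $k$ gives $M=(1+o(1))m$ features with uniform error $O(1/M)$, up to logarithmic factors, for the standard kernel classes. For $k\ge\sqrt m$ the order $1/k$ is optimal among all rules that dominate MC in this sense. Scrambled Sobol' features do not dominate MC. In kernel ridge regression, the new features attain the smaller of the MC and QMC feature counts. The main tool is a Gaussian coupling for sums of bounded random vectors whose error is polylogarithmic in every direction, regardless of the dimension.
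\end{abstract}

\section{Introduction}

Random features make kernel methods affordable by replacing a kernel with an inner product of $M$ coordinates \citep{rahimi2007}. When the features are sampled independently, the approximation error is of order $M^{-1/2}$. This rate is slow, but a large theory comes with it. There are uniform bounds \citep{sriperumbudur2015}, spectral bounds \citep{avron2017} and learning rates \citep{rudi2017}, all of which depend mildly or not at all on the dimension. Quasi-Monte Carlo (QMC) features improve the rate to nearly $1/M$ \citep{avron2016,huang2024}. They lose the Monte Carlo (MC) theory, however, and beyond roughly ten dimensions they can perform worse than MC.

\citet{huang2025} proposed randomized QMC (RQMC) features to remove this conflict. They proved that scrambled nets keep the QMC rate, and in their experiments scrambled Sobol' features stayed close to MC as the dimension grew. Their bounds grow at least exponentially with the dimension, so they do not explain the second finding. This leaves a basic question: \emph{can a set of features converge at the QMC rate and also be as good as MC, whatever the kernel, the dimension and the error criterion?}

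We answer this question for all convex criteria. Our rule pools two samples of size $m$, each of which is exactly i.i.d. Convexity then transfers the MC guarantees to the pooled rule, however the samples depend on each other. The main result is that the dependence can be chosen so that the sampling errors cancel on all boxes at once, even though the two samples share all but $k$ of their points. Thus $m+k$ nodes provide
\begin{itemize}
\item the guarantees of MC with $m$ nodes, with unchanged constants, and
\item the discrepancy of QMC with $k$ nodes, up to logarithmic factors.
\end{itemize}
We also prove that the two costs must add: no rule with $m+k$ nodes, $k\ge\sqrt m$, has the first property and a discrepancy of smaller order than $1/k$.

\subsection{Background on Discrepancy and Convex Order}

A \emph{rule} is a random, finitely supported probability measure $\nu$ that is used in place of a distribution $\pi$. Its atoms are called nodes. The MC rule $\eta_m$ is the empirical measure of $m$ independent draws from $\pi$. For $\pi$ on $\R^d$, the star discrepancy is
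\[
D^*(\nu)=\sup_{t\in\R^d}\bigl|\nu\{\omega\le t\}-\pi\{\omega\le t\}\bigr|,
\]
where inequalities are read coordinatewise. For the uniform distribution on $[0,1]^d$, the first $M$ Halton or Sobol' points have $D^*=O(M^{-1}\log^dM)$, whereas $\E D^*(\eta_M)$ is of order $M^{-1/2}$. The Koksma--Hlawka inequality bounds the integration error for $f$ by $V_{\rm HK}(f)D^*$, where $V_{\rm HK}$ is the Hardy--Krause variation \citep{niederreiter1992}.

We say that $\nu$ \emph{dominates MC with $m$ nodes} if
\begin{equation}\label{eq:cx}
\E\,\Phi(\nu)\le\E\,\Phi(\eta_m)
\end{equation}
for every measurable convex map $\Phi$ from probability measures to $[0,\infty]$. This is the convex order for random measures. It compares all absolute moments of order at least one, and all exponential moments, of every integration error. It does so also for vector-valued integrands in any norm, and hence for suprema over arbitrary function classes.

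\subsection{Literature Review}

The classical comparison of RQMC with MC concerns the variance of one integrand. For scrambled nets, this is at most the MC variance times a gain factor, which may be large in high dimension \citep{owen1995,owen1998}. Convex order comparisons for stratified sampling of monotone integrands appear in \citet{goldstein2011}.

The closest work obtains low discrepancy by editing an independent sample. \citet{dwivedi2019} reject a small fraction of the points online, and kernel thinning \citep{dwivedi2024} balances a sample in a reproducing kernel Hilbert space. \citet{bansal2025} select $m$ of $m^2$ random points, with error bounds that combine advantages of MC and QMC, and \citet{ezeunala2026} reduce the input to $(1+\varepsilon)m$ points. \citet{smirnov2026} show that a random sample from a general distribution is close to a low-discrepancy set. These methods change the law of the sample, and to our knowledge none of them is known to satisfy \eqref{eq:cx}. We reverse the sign of the sampling error while preserving the law exactly. This can be viewed as antithetic sampling \citep{hammersley1956} applied to a whole sample.

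Our construction passes through a Gaussian vector. For the uniform distribution in dimensions one and two, the strong approximations of \citet{kmt1975} and \citet{tusnady1977} already give two samples with cancelling errors, though without control of their overlap: couple one sample with a Brownian bridge and the other with its negative. For $d\ge3$, the strong approximations known to us lose a power of $m$ \citep[e.g.,][]{massart1989,rio1994}. Wasserstein central limit theorems \citep{zhai2018,eldan2020,bonis2020} bound the Euclidean length of the coupling error, whereas we need one coupling that is accurate in every direction. We borrow from \citet{zhai2018} the scheme of adding one summand to a Gaussian vector and then restoring normality. Hermite expansions of a transport velocity were used by \citet{bonis2020}, and the flow between two densities is that of \citet{moser1965}. Keeping the state of a balancing walk exactly Gaussian also appears in \citet{liu2022}. The new steps are a velocity field that is small in every direction, and the joint backward run of two such chains.

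\subsection{Organization}

Section~\ref{sec:approx} defines the features and states the upper and lower bounds. Section~\ref{sec:krr} treats kernel ridge regression (KRR), and Section~\ref{sec:discussion} discusses limitations. The appendices contain the proofs and the standard results that they use.

Throughout, $C$ denotes an absolute constant whose value may change, $|\cdot|$ is a Euclidean or Hilbert norm, and $\|Z\|_p=(\E|Z|^p)^{1/p}$. Unless stated otherwise, $m\ge3$ and $1\le k\le m/\log m$ are integers.

\section{Approximate Kernel Functions with Mirrored Samples}\label{sec:approx}

Let $(\Omega,\pi)$ be a standard Borel probability space, and consider a kernel on $\cX$ of the form
\[
K(\x,\x')=\int_\Omega\psi(\x,\omega)\psi(\x',\omega)\dd\pi(\omega).
\]
Write $K_\nu$ for the same integral with $\pi$ replaced by a rule $\nu$. If $\nu$ has $M$ nodes, then $K_\nu$ is the inner product of the $M$ features $\nu(\{\omega\})^{1/2}\psi(\cdot,\omega)$.

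\begin{definition}[Mirrored features]
An \emph{$(m,k)$-mirrored rule} is a random measure
\[
\nu=\frac1{2m}\sum_{i=1}^m(\delta_{\omega_i}+\delta_{\omega_i'}),
\]
where $\omega_1,\dots,\omega_m$ are i.i.d.\ from $\pi$, the points $\omega_1',\dots,\omega_m'$ are also i.i.d.\ from $\pi$, and almost surely $\omega_i\ne\omega_i'$ for at most $k$ indices $i$. The resulting $M\le m+k$ features are called \emph{mirrored features}.
\end{definition}

\begin{proposition}\label{prop:cx}
Every $(m,k)$-mirrored rule is unbiased and dominates MC with $m$ nodes. Moreover, $\PP(\nu\notin\mathcal C)\le2\,\PP(\eta_m\notin\mathcal C)$ for every measurable convex set $\mathcal C$ of probability measures.
\end{proposition}

\begin{proof}
We have $\nu=(\eta+\eta')/2$, where $\eta$ and $\eta'$ both have the law of $\eta_m$. Hence $\E\nu=\pi$ and $\Phi(\nu)\le(\Phi(\eta)+\Phi(\eta'))/2$. If $\eta$ and $\eta'$ lie in $\mathcal C$, so does $\nu$.
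\end{proof}

\begin{remark}
Since $K_\nu$ is linear in $\nu$, the proposition covers the squared error at each pair, the uniform error, and every norm of the error of the Gram matrix. It covers the optimal value of regularized empirical risk minimization with any convex loss, which is a convex function of the Gram matrix. The spectral approximation property of \citet{avron2017} defines a convex set $\mathcal C$. None of this requires smoothness or a bound on the dimension.
\end{remark}

MC itself is a mirrored rule, with $\omega_i'=\omega_i$. We now show that far more accurate ones exist.

\subsection{Average Error Bound}

Our main theorem holds for any bounded embedding of $\Omega$ in a Hilbert space (see Appendix~\ref{pf:main} for a proof).

\begin{theorem}\label{thm:main}
Let $h$ be a measurable map from $\Omega$ to a separable real Hilbert space $H$, with $|h|\le1$, and let $p\ge2$. There is an $(m,k)$-mirrored rule $\nu$ such that
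\[
\left\|\int\ip uh\dd(\nu-\pi)\right\|_p\le C\,\frac{p\sqrt{\log m}}{k}\,|u|\qquad\text{for all }u\in H.
\]
\end{theorem}

\begin{remark}
Suppose that $\psi(\x,\omega)\psi(\x',\omega)=\ip{u_{\x,\x'}}{h(\omega)}$ with $|u_{\x,\x'}|\le A$. Taking $p=2$ and $k=\lfloor m/\log m\rfloor$ gives
\[
\sup_{\x,\x'}\E|K_\nu(\x,\x')-K(\x,\x')|^2\le CA^2\,\frac{\log^3m}{m^2}.
\]
The dimension enters only through $A$. If $h$ is poorly suited to the kernel, Proposition~\ref{prop:cx} still applies.
\end{remark}

The construction starts by drawing a Gaussian vector $W$. It then generates points one at a time from slightly tilted versions of $\pi$, so that the centered sum of the $h(\omega_i)$ ends close to $W$. The tilts are arranged so that the points are exactly i.i.d.\ once $W$ is averaged out. The second sample is generated in the same way from $-W$. Because the tilts are small, the two runs can choose the same point at almost every step.

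A single run gives the following coupling (see Appendix~\ref{pf:gauss}).

\begin{theorem}\label{thm:gauss}
Let $\xi$ be a centered random vector in $\R^N$ with $|\xi|\le1$ and covariance $V$, and let $p\ge2$. Independent copies $\xi_1,\dots,\xi_m$ of $\xi$ can be coupled with $G\sim\mathcal N(0,mV)$ so that
\[
\bigl\|\ip{u}{\xi_1+\dots+\xi_m-G}\bigr\|_p\le90\,p\,(\log m)^{3/2}\,|u|\qquad\text{for all }u\in\R^N.
\]
\end{theorem}

The bound depends neither on $N$ nor on the conditioning of $V$. Both facts matter below, where the coordinates of $\xi$ are indicators of boxes of all sizes.

\subsection{Uniform Error Bound}

We first show that a pooled pair of i.i.d.\ samples can be a low-discrepancy set (see Appendix~\ref{pf:disc} for a proof).

\begin{theorem}\label{thm:disc}
For every probability measure $\pi$ on $\R^d$, there is an $(m,k)$-mirrored rule $\nu$ with
\[
\|D^*(\nu)\|_p\le C\,\frac{d\,(\log_24m)^{d+3/2}}{k},\qquad p=d\lceil\log_2m\rceil.
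\]
In particular, $D^*(\nu)$ exceeds twice this bound with probability at most $m^{-d}$.
\end{theorem}

For $k=\lfloor m/\log m\rfloor$ the discrepancy is $O(m^{-1}\log^{d+5/2}m)$. This is within a factor of order $\log^{5/2}m$ of the bound for Sobol' sequences. The rule depends on neither $\psi$ nor the data.

\begin{remark}
Theorem~\ref{thm:gauss}, applied with the same embedding, couples the uniform empirical process on $[0,1]^d$ with a pinned Brownian sheet with expected uniform error $O(m^{-1/2}\log^{d+5/2}m)$, for each fixed $d$. We do not use this fact. Its short derivation is at the end of Appendix~\ref{pf:disc}.
\end{remark}

We turn to the two classes of kernels for which \citet{huang2024} and \citet{huang2025} obtain uniform bounds.

\begin{condition}\label{cond:bv}
$\pi$ is uniform on $[0,1]^d$, and $V_{\rm HK}\bigl(\psi(\x,\cdot)\psi(\x',\cdot)\bigr)\le C_0$ for all $\x,\x'\in\cX$.
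\end{condition}

The Koksma--Hlawka inequality, applied to the $2m$ equally weighted points, gives the following.

\begin{corollary}\label{cor:bv}
Under Condition~\ref{cond:bv}, the rule of Theorem~\ref{thm:disc} satisfies
\[
\Bigl\|\sup_{\x,\x'}|K_\nu(\x,\x')-K(\x,\x')|\Bigr\|_2\le C\,C_0\,\frac{d\,(\log_24m)^{d+3/2}}{k}.
\]
\end{corollary}

\begin{condition}\label{cond:shift}
$\cX\subseteq[-D/2,D/2]^d$ for some $D>0$, and $K$ is shift invariant with spectral probability measure $\mu$. We take $\omega=(w,b)$, $\pi=\mu\otimes\mathrm{Unif}[0,1]$ and $\psi(\x,\omega)=\sqrt2\cos(\x^\top w+2\pi b)$.
\end{condition}

Here an embedding adapted to Fourier features gives a smaller power of the logarithm (see Appendix~\ref{pf:shift} for a proof).

\begin{theorem}\label{thm:shift}
Assume Condition~\ref{cond:shift}. Choose $T>0$ with $\mu([-T,T]^d)\ge1-1/m$, and put $\Lambda=\lceil2DT\rceil$. There is an $(m,k)$-mirrored rule with
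\[
\Bigl\|\sup_{\x,\x'}|K_\nu(\x,\x')-K(\x,\x')|\Bigr\|_2\le C\,\frac{d\,(e\Lambda)^{d/2}\log(d\Lambda m)\sqrt{\log m}}{k}.
\]
\end{theorem}

\begin{remark}
Take $k=\lfloor m/\log m\rfloor$, and fix the kernel and the domain. If $\mu$ has exponential tails, then $T=O(\log m)$ and the error is $O(m^{-1}\log^{d/2+5/2}m)$. This includes every kernel that satisfies Condition~1 of \citet{huang2025}, and $\mu$ need not have independent components. For the Gaussian kernel the exponent is $d/4+5/2$. The uniform bound of \citet{huang2025} has exponent $2d$, but holds almost surely.
\end{remark}

\subsection{Lower Bounds}

The extra nodes are necessary, and the rate $1/k$ cannot be improved. The next theorem applies to all rules, mirrored or not (see Appendix~\ref{pf:lower} for a proof).

\begin{theorem}\label{thm:lower}
Let $\pi$ be uniform on $[0,1]^d$, and let $m\ge1$ and $k\ge0$ be arbitrary. If $\nu$ has at most $m+k$ nodes and dominates MC with $m$ nodes, then
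\[
\E D^*(\nu)\ge\frac1{161\max(k,\sqrt m)}.
\]
\end{theorem}

\begin{remark}
For $K(\x,\x')=\prod_j\min(x_j,x_j')$ on $[0,1]^d$, with $\psi(\x,\omega)=\mathbf 1\{\omega\le\x\}$, the uniform kernel error equals $D^*(\nu)$. For this kernel and $\sqrt m\le k\le m/\log m$, Theorems~\ref{thm:disc} and~\ref{thm:lower} therefore determine the best error compatible with \eqref{eq:cx}, up to logarithmic factors.
\end{remark}

One may ask whether scrambled nets already satisfy a weaker form of \eqref{eq:cx}, with a loss that does not depend on the dimension. They do not, even for the variance of the Gaussian kernel estimate (see Appendix~\ref{pf:nets} for a proof).

\begin{proposition}\label{prop:nets}
Let $K(\x,\x')=e^{-|\x-\x'|^2/2}$ on the unit ball of $\R^d$. Take a base-$2$ digital net of $M=2^\ell$ points in $[0,1]^{d+1}$, with nested uniform scrambling or with linear scrambling and a digital shift. Form Fourier features by applying the normal quantile function to the first $d$ coordinates, and call the resulting kernel $K_M$. If $\binom dq>M$ for a positive integer $q$, then
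\[
\sup_{\x,\x'}\E|K_M(\x,\x')-K(\x,\x')|^2\ge(8q)^{-2q}.
\]
For $d=\ell^5$ and large $\ell$, the left side is at least $\ell^{-2}M^{-1/2}$. For MC it is at most $3/(2M)$ in every dimension.
\end{proposition}

The pairs responsible for this error differ in few coordinates. The experiments of \citet{huang2025} use random pairs from a cube, so they are consistent with the proposition.

\section{Application in Kernel Ridge Regression}\label{sec:krr}

\subsection{Background on Kernel Ridge Regression}

Let $(\x_i,y_i)_{i=1}^n$ be independent copies of $(\X,Y)$, independent of $\nu$, and put $f_*(\x)=\E[Y\mid\X=\x]$. Let $\phi(\x)\in\R^M$ be the feature vector of $\nu$. The estimator is $\hat f=\hat w^\top\phi$, where $\hat w$ minimizes
\[
\frac1n\sum_{i=1}^n\bigl(y_i-w^\top\phi(\x_i)\bigr)^2+\lambda|w|^2.
\]
Denote by $L$ and $L_\nu$ the integral operators of $K$ and $K_\nu$ on $L^2(P_\X)$, and by $\|\cdot\|$ the norm of that space. The effective dimension is $d_\lambda=\tr L(L+\lambda)^{-1}$.

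\begin{krrcondition}\label{cond:krr}
$|\psi|\le\kappa$ and $\operatorname{Var}(Y\mid\X)\le s^2$. Moreover, $f_*=L^rg$ for some $r\in[1/2,1]$ and some $g$ with $\|g\|\le R$.
\end{krrcondition}

Under conditions of this kind, exact KRR has excess risk $O(n^{-2r/(2r+1)})$. Up to logarithms, $n^{2r/(2r+1)}$ MC features retain this rate \citep{rudi2017}. So do $n^{1/(2r+1)}$ QMC or RQMC features, with factors that grow rapidly in the dimension \citep{huang2024,huang2025}.

\subsection{Theoretical Results for Mirrored Features}

The risk of $\hat f$ need not be convex in $\nu$. The loss caused by the features is, however, controlled by the functional
\[
\Psi(\nu)=\lambda\bigl\|(L_\nu+\lambda)^{-1/2}(L-L_\nu)(L+\lambda)^{-1}f_*\bigr\|^2,
\]
which is convex. This gives the following result (see Appendix~\ref{pf:krr} for a proof).

\begin{theorem}\label{thm:krr}
Assume KRR Condition~\ref{cond:krr}. Let $\nu$ be an $(m,k)$-mirrored rule, and put $\varepsilon=\|\sup_{\x,\x'}|K_\nu-K|\|_2$. Let $\delta\in(0,1)$ and $\lambda>0$ satisfy $n\ge8(1+\kappa^2/\lambda)\log(4m/\delta)$. Then, with probability at least $1-\delta$,
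\[
\|\hat f-f_*\|^2\le\frac{16}\delta\Bigl(R^2\lambda^{2r}+\frac{s^2d_\lambda}n+\E\Psi(\nu)\Bigr).
\]
The last term satisfies both
\[
\E\Psi(\nu)\le\E\Psi(\eta_m)\le\frac{\kappa^{4r}R^2}m
\qquad\text{and}\qquad
\E\Psi(\nu)\le R^2\lambda^{2r-2}\varepsilon^2.
\]
\end{theorem}

Take $\lambda=n^{-1/(2r+1)}$ and $k=\lfloor m/\log m\rfloor$, and recall that $d_\lambda\le\kappa^2/\lambda$. By the first bound, $m\ge n^{2r/(2r+1)}$ gives the rate of exact KRR for every bounded feature map, with constants free of the dimension. By the second bound, $\varepsilon\le\lambda$ also suffices. Under Condition~\ref{cond:bv}, or Condition~\ref{cond:shift} with exponential tails, this takes $n^{1/(2r+1)}$ features up to logarithmic factors. The same rule satisfies both bounds, so the user need not know which one is better for the problem at hand.

\section{Discussion}\label{sec:discussion}

The convergence rate of QMC is compatible with all convex guarantees of MC, at the price of a vanishing fraction of additional features. Three limitations remain. First, the construction is explicit, but each step solves an ordinary differential equation whose coefficients are integrals over $\pi$. It is much heavier than generating Sobol' points, and we have neither analyzed its running time nor tested it numerically. Second, the discrepancy bound holds with high probability. It cannot hold almost surely, because an i.i.d.\ sample may fall entirely in a corner of the cube. Third, we do not know the optimal powers of the logarithms.

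\newpage
\appendix
\numberwithin{equation}{section}

\section{Proof of the Results in Sections~\ref{sec:approx} and~\ref{sec:krr}}

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{pf:gauss}

Let $h:\Omega\to\R^N$ satisfy $|h|\le1$ and $\int h\dd\pi=0$. Put $V=\int hh^\top\dd\pi$, so that $\tr V\le1$. Fix $p\ge2$ and $\sigma^2\ge12p$. For $0\le i\le m$, let $\varphi_i$ be the density of $\mathcal N(0,\sigma^2I+iV)$. For $i\ge1$, let
\[
\rho_i(w)=\int\varphi_{i-1}\bigl(w-h(\omega)\bigr)\dd\pi(\omega).
\]
Thus $\rho_i$ and $\varphi_i$ both arise from $\varphi_{i-1}$ by adding an independent centered vector with covariance $V$. We will transport $\varphi_i$ to $\rho_i$ with a displacement of order about $1/i$ in every direction.

For $y,z\in\R^N$, write
\[
\mathcal E(y,z)=\exp\bigl(\ip yz-|y|^2/2\bigr)=\sum_{j\ge0}\mathcal E_j(y,z),
\]
where $\mathcal E_j$ is homogeneous of degree $j$ in $y$. Then $\mathcal E_0=1$ and $\mathcal E_1=\ip yz$. The function $\mathcal E_j(y,\cdot)$ belongs to the $j$th Hermite chaos, and for a standard Gaussian vector $Z$,
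\begin{equation}\label{eq:hermite}
\E\,\mathcal E_j(y,Z)\mathcal E_j(y',Z)=\ip y{y'}^j/j!.
\end{equation}

\begin{lemma}\label{lem:chaos}
Let $y$ be a centered random vector with covariance $\Gamma\preceq aI$, and let $\beta^2\le1/(12p)$. Suppose that either $|y|\le\beta$ almost surely, or $y$ is Gaussian with $\tr\Gamma\le\beta^2$. For $v\in\R^N$, put $F(z)=\E_y[\ip vy\,\mathcal E(y,z)]$. Then
\[
\|F(Z)-\ip{\Gamma v}Z\|_p\le4e\,p\,a\,\beta\,|v|.
\]
\end{lemma}

\begin{proof}
We have $\sum_j|\mathcal E_j(y,z)|\le\exp(|y||z|+|y|^2/2)$. In both cases, the product of this bound with $|y|$ is integrable in $y$. Hence $F=\sum_jF_j$ pointwise, where $F_j(z)=\E_y[\ip vy\mathcal E_j(y,z)]$ lies in the $j$th chaos. The first two terms are $F_0=0$ and $F_1(z)=\ip{\Gamma v}z$.

Let $j\ge2$, and let $y'$ be an independent copy of $y$. By \eqref{eq:hermite}, the inequality $2|st|\le s^2+t^2$ and symmetry,
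\begin{equation}\label{eq:chaosnorm}
j!\,\|F_j(Z)\|_2^2=\E\bigl[\ip vy\ip v{y'}\ip y{y'}^j\bigr]\le\E\bigl[\ip vy^2|\ip y{y'}|^j\bigr].
\end{equation}
In the bounded case,
\[
\E_{y'}|\ip y{y'}|^j\le\beta^{2j-4}\,y^\top\Gamma y\le a\beta^{2j-2},
\]
so \eqref{eq:chaosnorm} is at most $a^2\beta^{2j-2}|v|^2$.

In the Gaussian case, $\|\Gamma\|_{\rm op}\le\min(a,\beta^2)$, and therefore
\[
\E_{y'}|\ip y{y'}|^j\le j^{j/2}(y^\top\Gamma y)^{j/2}\le j^{j/2}a\beta^{j-2}|y|^j.
\]
Minkowski's inequality in an eigenbasis of $\Gamma$ gives $\E|y|^{2j}\le(2j-1)!!\,(\tr\Gamma)^j\le j^j\beta^{2j}$. Also $\E\ip vy^4\le3a^2|v|^4$. By the Cauchy--Schwarz inequality, \eqref{eq:chaosnorm} is at most $\sqrt3\,j^ja^2\beta^{2j-2}|v|^2$.

Since $j^j\le e^jj!$, in both cases $\|F_j(Z)\|_2\le2e^{j/2}a\beta^{j-1}|v|$. Lemma~\ref{lem:hyper} and the inequality $\beta\sqrt{ep}\le1/2$ now yield
\[
\sum_{j\ge2}\|F_j(Z)\|_p\le2a|v|\sum_{j\ge2}(ep)^{j/2}\beta^{j-1}\le4e\,p\,a\,\beta\,|v|.\qedhere
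\]
\end{proof}

\begin{lemma}\label{lem:step}
For $1\le i\le m$ there is a measurable map $T_i:\R^N\to\R^N$ with the following property. If $W$ has density $\varphi_i$, then $T_i(W)$ has density $\rho_i$, and
\[
\|\ip u{T_i(W)-W}\|_p\le\frac{40\,p\sqrt{\log m}}{i}\,|u|\qquad\text{for all }u\in\R^N.
\]
\end{lemma}

\begin{proof}
Write $\Sigma=\sigma^2I+(i-1)V$ and $\varphi=\varphi_{i-1}$. Let $\xi$ denote either $\xi^{(1)}=h(\omega)$ with $\omega\sim\pi$, or $\xi^{(0)}\sim\mathcal N(0,V)$. Then $\E\varphi(\cdot-\xi)$ equals $\rho_i$ or $\varphi_i$, respectively. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\frac{\E\varphi(w-\xi)}{\varphi(w)}=\E\,\mathcal E(\Sigma^{-1/2}\xi,\Sigma^{-1/2}w)\ge e^{-1/(2\sigma^2)}\ge e^{-1/24}.
\end{equation}

\emph{Step 1: a flux.} For $\tau\ge0$, put
\[
A_\tau=\Sigma(\Sigma+\tau I)^{-1},\qquad B_\tau=-\frac{\mathrm d}{\mathrm d\tau}A_\tau=\Sigma(\Sigma+\tau I)^{-2}.
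\]
As $\tau$ decreases from $\infty$ to $0$, the vector $A_\tau\xi$ moves from $0$ to $\xi$, and it moves first in the directions of large variance. Clearly $\int_0^\infty B_\tau\dd\tau=I$. Let $\beta_\tau^2=\|B_\tau\|_{\rm op}$. The spectrum of $\Sigma$ lies in $[\sigma^2,\sigma^2+m]$, so
\[
\beta_\tau^2\le\min\Bigl\{\frac1{\sigma^2},\ \frac1{4\tau},\ \frac{\sigma^2+m}{\tau^2}\Bigr\}.
\]
Splitting the integral at $\sigma^2$ and $\sigma^2+m$ gives
\begin{equation}\label{eq:beta}
\int_0^\infty\beta_\tau^2\dd\tau\le2+\tfrac14\log(1+m/\sigma^2)\le3\log m.
\end{equation}
Define
\[
J_\xi(w)=\int_0^\infty\E\bigl[B_\tau\xi\;\varphi(w-A_\tau\xi)\bigr]\dd\tau.
\]
This vector field is integrable by \eqref{eq:beta}. It is smooth because every derivative of $\varphi$ is bounded. Integrating $\frac{\mathrm d}{\mathrm d\tau}\varphi(w-A_\tau\xi)=\ip{B_\tau\xi}{\nabla\varphi(w-A_\tau\xi)}$ over $\tau$ shows that $\dv J_\xi=\varphi-\E\varphi(\cdot-\xi)$. Hence $J=J_{\xi^{(1)}}-J_{\xi^{(0)}}$ satisfies
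\begin{equation}\label{eq:div}
\dv J=\varphi_i-\rho_i.
\end{equation}

\emph{Step 2: the size of the flux.} Fix $u$ and $\tau$, and put $y=B_\tau^{1/2}\xi$, $v=B_\tau^{1/2}u$ and $z=\Sigma^{-1/2}w$. Since $\Sigma^{-1/2}A_\tau=B_\tau^{1/2}$,
\[
\ip u{B_\tau\xi}\,\frac{\varphi(w-A_\tau\xi)}{\varphi(w)}=\ip vy\,\mathcal E(y,z).
\]
The matrices $V$, $\Sigma$ and $B_\tau$ commute, and $\Sigma\succeq iV$. For both choices of $\xi$, the covariance of $y$ is therefore
\[
\Gamma=VB_\tau\preceq V\Sigma^{-1}\preceq I/i.
\]
Moreover $\tr\Gamma\le\beta_\tau^2\le1/(12p)$, and $|y|\le\beta_\tau$ when $\xi=\xi^{(1)}$. So Lemma~\ref{lem:chaos} applies to both choices with $a=1/i$, and the two linear terms $\ip{\Gamma v}z$ cancel. By the Minkowski and Cauchy--Schwarz inequalities and \eqref{eq:beta},
\begin{equation}\label{eq:flux}
\Bigl\|\frac{\ip uJ}\varphi\Bigr\|_{L^p(\varphi)}\le\frac{8ep}i\int_0^\infty\beta_\tau\,|B_\tau^{1/2}u|\dd\tau\le\frac{8ep}i\sqrt{3\log m}\;|u|.
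\end{equation}

\emph{Step 3: the flow.} For $\theta\in[0,1]$, put $q_\theta=(1-\theta)\varphi_i+\theta\rho_i$ and $b_\theta=J/q_\theta$. The field $b$ is smooth, and $\int|b_\theta|q_\theta=\int|J|<\infty$. By \eqref{eq:div}, $\partial_\theta q_\theta+\dv(b_\theta q_\theta)=0$. Lemma~\ref{lem:flow} shows that the solution of $\dot\zeta_\theta=b_\theta(\zeta_\theta)$ with $\zeta_0=W$ exists almost surely on $[0,1]$, and that $\zeta_\theta$ has density $q_\theta$. Set $T_i(W)=\zeta_1$. By \eqref{eq:jensen}, $q_\theta\ge e^{-1/24}\varphi$. Consequently
\[
\E|\ip u{\zeta_1-\zeta_0}|^p\le\int_0^1\!\!\int|\ip uJ|^p\,q_\theta^{1-p}\dd w\dd\theta\le e^{p/24}\Bigl\|\frac{\ip uJ}\varphi\Bigr\|_{L^p(\varphi)}^p.
\]
The claim follows from \eqref{eq:flux}, since $8\sqrt3\,e^{25/24}<40$.
\end{proof}

We now define the \emph{backward chain}. Start from $W_m$ with density $\varphi_m$. For $i=m,m-1,\dots,1$:
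\begin{enumerate}
\item set $U_i=T_i(W_i)$;
\item given everything generated so far, draw $\omega_i$ with the following density relative to $\pi$:
\[
\ell_i(U_i,\omega)=\varphi_{i-1}\bigl(U_i-h(\omega)\bigr)/\rho_i(U_i);
\]
\item set $W_{i-1}=U_i-h(\omega_i)$.
\end{enumerate}

\begin{lemma}\label{lem:chain}
The points $\omega_1,\dots,\omega_m$ are i.i.d.\ from $\pi$. Each $W_i$ has density $\varphi_i$, each $U_i$ has density $\rho_i$, and for all $u\in\R^N$,
\[
\Bigl\|\Bigl\langle u,\sum_{i=1}^mh(\omega_i)-W_m\Bigr\rangle\Bigr\|_p\le\bigl(\sigma\sqrt p+80\,p\log^{3/2}m\bigr)|u|.
\]
\end{lemma}

\begin{proof}
We show by downward induction that $W_i,\omega_{i+1},\dots,\omega_m$ are independent, with laws $\varphi_i,\pi,\dots,\pi$. This holds for $i=m$. If it holds for $i$, then $(U_i,\omega_i)$ is independent of $(\omega_{i+1},\dots,\omega_m)$. By Lemma~\ref{lem:step}, its law is
\[
\rho_i(w)\,\ell_i(w,\omega)\dd w\,\pi(\mathrm d\omega)=\varphi_{i-1}\bigl(w-h(\omega)\bigr)\dd w\,\pi(\mathrm d\omega).
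\]
Translating $w$ by $h(\omega)$ shows that $(W_{i-1},\omega_i)$ has law $\varphi_{i-1}\otimes\pi$. This completes the induction.

Summing the identities $h(\omega_i)=U_i-W_{i-1}$ gives
\[
\sum_{i=1}^mh(\omega_i)-W_m=-W_0+\sum_{i=1}^m\bigl(T_i(W_i)-W_i\bigr).
\]
Now use $\|\ip u{W_0}\|_p\le\sigma\sqrt p\,|u|$, Lemma~\ref{lem:step} and $\sum_{i\le m}1/i\le2\log m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $\pi$ be the law of $\xi$ on the unit ball, let $h$ be the identity, and take $\sigma^2=12p$. Start the chain from $W_m=G+\sigma Z$, where $Z$ is standard Gaussian and independent of $G$. By Lemma~\ref{lem:chain}, the error is at most $(2\sqrt{12}\,p+80p\log^{3/2}m)|u|$, which is at most $90p\,|u|\log^{3/2}m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\begin{proof}
\emph{Reductions.} Replacing $h$ by $(h-\int h\dd\pi)/2$, we may assume that $h$ is centered. By dominated convergence, there is a finite-rank orthogonal projection $P$ with $\|h-Ph\|_{L^p(\pi)}\le1/m$. For any mirrored rule, $h-Ph$ contributes at most $|u|/m$ to the error. So we may assume that $H=\R^N$.

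Put $q=p\log m$. If $k<2q$, take $\omega_i'=\omega_i$ for all $i$. Hoeffding's inequality bounds the error by $C|u|\sqrt{p/m}$. This is enough, because $k^2\le2pm\log m$. From now on, assume $k\ge2q$ and set
\[
\sigma=60\,m\sqrt q/k.
\]
Then $\sigma^2\ge3600q\ge12p$.

\emph{The coupling.} Run one backward chain from $W_m$ and a second one, denoted by primes, from $W_m'=-W_m$. At step $i$, write $\ell=\ell_i(U_i,\cdot)$ and $\ell'=\ell_i(U_i',\cdot)$, and let
\[
d_i=\frac12\int|\ell-\ell'|\dd\pi.
\]
With probability $1-d_i$, draw a common point $\omega_i=\omega_i'$ with density proportional to $\min(\ell,\ell')$. Otherwise draw the two points independently, with densities proportional to $(\ell-\ell')_+$ and $(\ell'-\ell)_+$. Given the past of both chains, $\omega_i$ has density $\ell$ and $\omega_i'$ has density $\ell'$. Hence Lemma~\ref{lem:chain} applies to each chain. In particular, both samples are i.i.d.\ from $\pi$. Since $W_m+W_m'=0$ and $k\le m/\log m$, the pooled measure $\nu_0$ satisfies
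\begin{equation}\label{eq:pooled}
\Bigl\|\int\ip uh\dd\nu_0\Bigr\|_p\le\frac{\sigma\sqrt p+80p\log^{3/2}m}m\,|u|\le\frac{140\,p\sqrt{\log m}}k\,|u|.
\end{equation}

\emph{The number of disagreements.} Put $Q(w,\omega)=\varphi_{i-1}(w-h(\omega))/\varphi_{i-1}(w)$ and $\bar Q(w)=\int Q(w,\omega)\dd\pi(\omega)$. Then $\ell_i=Q/\bar Q$ and $\rho_i=\bar Q\varphi_{i-1}$. By \eqref{eq:jensen}, $\bar Q\ge e^{-1/24}$. Under $\varphi_{i-1}$, the variable $Q(\cdot,\omega)$ has the law of $\mathcal E(y,Z)$ for some $y$ with $|y|\le1/\sigma$. By \eqref{eq:hermite} and Lemma~\ref{lem:hyper},
\[
\|Q(\cdot,\omega)-1\|_{L^q(\varphi_{i-1})}\le\sum_{j\ge1}(\sqrt q/\sigma)^j\le2\sqrt q/\sigma.
\]
Also $\int|Q-\bar Q|\dd\pi\le2\int|Q-1|\dd\pi$. Minkowski's inequality then gives
\begin{align*}
\Bigl\|\int|\ell_i(U_i,\cdot)-1|\dd\pi\Bigr\|_q
&=\Bigl(\int\bar Q^{1-q}\Bigl(\int|Q-\bar Q|\dd\pi\Bigr)^q\varphi_{i-1}\dd w\Bigr)^{1/q}\\
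&\le4e^{1/24}\sqrt q/\sigma\le5\sqrt q/\sigma.
\end{align*}
The same holds for the second chain. Thus $\|d_i\|_q\le5\sqrt q/\sigma$ and $\|\sum_id_i\|_q\le k/12$. By Markov's inequality, $\PP(\sum_id_i>k/4)\le e^{-q}$.

Let $S$ be the number of indices with $\omega_i\ne\omega_i'$. A disagreement at step $i$ has conditional probability $d_i$, so successive conditioning gives $\E\exp(S-(e-1)\sum_id_i)\le1$. It follows that
\[
\PP(S>k)\le e^{-q}+e^{-k+(e-1)k/4}\le e^{-q}+e^{-k/2}\le2m^{-p}.
\]

\emph{Enforcing $S\le k$.} On the event $\{S>k\}$, overwrite the second sample with the first. The joint law of the two chains is invariant under exchanging them, and so is this event. Hence the two samples have the same law on $\{S>k\}$, and the modified second sample is still exactly i.i.d. The resulting $\nu$ is an $(m,k)$-mirrored rule. The modification changes the integral of $\ip uh$ by at most $|u|$, and only on $\{S>k\}$. It therefore adds at most $2|u|/m$ to \eqref{eq:pooled}.
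\end{proof}

\subsection{Proof of Theorem~\ref{thm:disc}}\label{pf:disc}

\begin{proof}
By Sklar's theorem, $\pi$ is the image of a measure on $(0,1)^d$ with uniform marginals under the coordinatewise quantile functions. Each set $\{\omega\le t\}$ pulls back to a box anchored at the origin. It is therefore enough to treat a measure $\pi$ on the cube with uniform marginals. Any fixed hyperplane parallel to a face then has measure zero and almost surely contains no node.

We use the standard dyadic factorization of boxes \citep[see, e.g.,][]{mnt2020}. Put $\ell=\lceil\log_2m\rceil$. Let $\mathcal R$ be the family of products of $d$ dyadic intervals, each of length at least $2^{-\ell}$. Every point lies in $(\ell+1)^d$ members of $\mathcal R$, so
\[
h(\omega)=(\ell+1)^{-d/2}\bigl(\mathbf 1_B(\omega)\bigr)_{B\in\mathcal R}
\]
has norm one. There are $2^{d\ell}$ nonempty boxes $[0,t)$ with $t$ on the grid of mesh $2^{-\ell}$. Each is a disjoint union of at most $(\ell+1)^d$ members of $\mathcal R$. Its indicator therefore equals $\ip{u_t}h$ with $|u_t|\le(\ell+1)^d$.

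Apply Theorem~\ref{thm:main} with $p=d\ell$. The $L^p$ norm of a maximum of $2^p$ variables is at most twice their largest $L^p$ norm, so
\[
\Bigl\|\max_{t\text{ in the grid}}\bigl|(\nu-\pi)([0,t))\bigr|\Bigr\|_p\le C\,\frac{d\ell\sqrt{\log m}\,(\ell+1)^d}k.
\]
Every anchored box lies between two grid boxes whose $\pi$-measures differ by at most $d/m$. Hence $D^*(\nu)$ exceeds the grid maximum by at most $d/m$. Since $\ell+1\le\log_24m$, the moment bound follows. Markov's inequality gives the failure probability $2^{-p}\le m^{-d}$.
\end{proof}

To obtain the remark after the theorem, let $\pi$ be uniform and put $\alpha(t)=m(\eta_m-\pi)([0,t))$. Apply Theorem~\ref{thm:gauss} to $(h-\int h\dd\pi)/2$ with $p=d\ell$. The variables $2\ip{u_t}G/\sqrt m$ have the joint law of a pinned Brownian sheet $\mathbb B$ on the grid, and we extend them to such a sheet on the cube. As above, the grid maximum of $|\alpha-\sqrt m\,\mathbb B|$ has expectation $O(\log^{d+5/2}m)$. If $t^-\le t\le t^+$ are opposite corners of a grid cell, then $\alpha(t^-)-d\le\alpha(t)\le\alpha(t^+)+d$. Finally, $\E(\mathbb B(t)-\mathbb B(t'))^2\le\sum_j|t_j-t_j'|$. By Dudley's entropy bound, the largest oscillation of $\sqrt m\,\mathbb B$ over a cell has expectation $O(\sqrt{\log m})$.

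\subsection{Proof of Theorem~\ref{thm:shift}}\label{pf:shift}

\begin{proof}
Since
\begin{equation}\label{eq:product}
\psi(\x,\omega)\psi(\x',\omega)=\cos\bigl((\x-\x')^\top w\bigr)+\cos\bigl((\x+\x')^\top w+4\pi b\bigr),
\end{equation}
it suffices to control the functions $\cos(z^\top w+4\pi jb)$ for $z\in[-D,D]^d$ and $j\in\{0,1\}$. Let $F=\{w\notin[-T,T]^d\}$. The set $F$ contributes at most $\nu(F)+\pi(F)$ to the error of each function. Since $\pi(F)\le1/m$, Proposition~\ref{prop:cx} gives $\|\nu(F)\|_2\le\sqrt2/m$.

Partition $[-T,T]^d$ into $\Lambda^d$ cubes $Q$ of side at most $1/D$, with centers $c_Q$. Let $h(w,b)$ have the complex coordinates
\[
2^{-1/2}e^{-d/4}\,\mathbf 1_Q(w)\,e^{4\pi\mathrm ijb}\,\frac{(\sqrt2D(w-c_Q))^\alpha}{\sqrt{\alpha!}},
\]
indexed by $Q$, $j\in\{0,1\}$ and $\alpha\in\mathbb N_0^d$. We regard complex $\ell^2$ as a real Hilbert space. On $Q$ we have $|h|^2=\exp(2D^2|w-c_Q|^2-d/2)\le1$, and $h=0$ on $F$. Expanding $e^{\mathrm iz^\top(w-c_Q)}$ in its Taylor series on each cube and taking real parts gives
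\[
\mathbf 1_{F^c}\cos(z^\top w+4\pi jb)=\ip{u_{z,j}}{h(w,b)},
\]
where
\[
|u_{z,j}|^2=2e^{d/2}\Lambda^de^{|z|^2/(2D^2)}\le2(e\Lambda)^d.
\]
Choose a set of at most $(d\Lambda m)^d$ points of $[-D,D]^d$ that covers this cube within $1/(dTm)$ in the maximum norm. Replacing $z$ by a nearest such point changes the truncated function by at most $1/m$. This leaves at most $2(d\Lambda m)^d\le e^p$ functions, where $p=2d\log(d\Lambda m)$. Apply Theorem~\ref{thm:main} with this $p$. The $L^p$ norm of the largest error is at most $e$ times the largest $L^p$ norm, which proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

\begin{proof}
The hypothesis remains true when $k$ is increased, so we may assume that $k$ is real and $k\ge\sqrt m$. Put $b=\lceil160k^2/m\rceil\le161k^2/m$. If $b>m$, then $m<13k$, and $\nu$ has an atom of mass at least $1/(14k)$. This forces $D^*(\nu)\ge1/(28k)$. Assume now that $b\le m$.

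By Lemma~\ref{lem:strassen}, we can couple $\nu$ with a copy $\eta$ of $\eta_m$ so that $\E[\eta\mid\nu]=\nu$. Then $\eta$ is almost surely supported on the nodes of $\nu$. It has $m$ distinct atoms of mass $1/m$. Given $\nu$, a node $z$ is therefore an atom of $\eta$ with probability $p_z=m\nu(\{z\})$. Since $\sum_zp_z=m$, we have $\sum_z(1-p_z)\le k$. Hence
\begin{equation}\label{eq:tv}
\E\sum_z|\eta(\{z\})-\nu(\{z\})|=\frac2m\,\E\sum_zp_z(1-p_z)\le\frac{2k}m.
\end{equation}

Cut the cube into $b$ slabs $S_1,\dots,S_b$ of equal volume along the first axis. The centered binomial variable $\xi=m\eta(S_j)-m/b$ has variance $v\ge m/(2b)\ge1/2$ and fourth moment at most $v+3v^2\le5v^2$. By H\"older's inequality, $\E|\xi|\ge\sqrt{v/5}\ge\sqrt{m/(10b)}$. Thus
\[
\E\sum_j|\eta(S_j)-1/b|\ge\sqrt{\frac b{10m}}\ge\frac{4k}m.
\]
Each slab satisfies $|\nu(S_j)-1/b|\le2D^*(\nu)$. With \eqref{eq:tv}, this gives $2b\,\E D^*(\nu)\ge2k/m$, and so $\E D^*(\nu)\ge1/(161k)$.
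\end{proof}

\subsection{Proof of Proposition~\ref{prop:nets}}\label{pf:nets}

\begin{proof}
Index the points by $a\in\mathbb F_2^\ell$. After either randomization, each point is uniform on the cube. The first binary digit of its $j$th coordinate is $c_j^\top a+e_j$ modulo $2$, where $c_j\in\mathbb F_2^\ell$ is fixed and the random bit $e_j$ does not depend on $a$. This digit determines the sign of the frequency $w_{a,j}$.

Since $\binom dq>2^\ell$, two distinct $q$-subsets of $\{1,\dots,d\}$ have the same sum of the vectors $c_j$. Their symmetric difference $S$ has even size $s\in[2,2q]$, and $\sum_{j\in S}c_j=0$. Therefore
\[
\chi=\prod_{j\in S}\operatorname{sign}(w_{a,j})
\]
is the same for all $a$, and $\E\chi=0$.

Take $\x=t\mathbf 1_S$ with $t=s^{-1/2}$, and $\x'=0$. For each $a$, the second term of \eqref{eq:product} has mean zero given $w_a$. With $Z\sim\mathcal N(0,1)$, it follows that
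\[
\bigl|\E[\chi K_M(\x,0)]\bigr|=\bigl|\operatorname{Re}\bigl(\mathrm i\,\E\sin(t|Z|)\bigr)^s\bigr|=\bigl(\E\sin(t|Z|)\bigr)^s.
\]
From $\sin y\ge y-y^3/6$ for $y\ge0$, we get $\E\sin(t|Z|)\ge t\sqrt{2/\pi}\,(1-t^2/3)\ge t/2$. By the Cauchy--Schwarz inequality,
\[
\E|K_M(\x,0)-K(\x,0)|^2\ge(t/2)^{2s}=(4s)^{-s}\ge(8q)^{-2q}.
\]
For $d=\ell^5$, take $q=\lfloor\ell/(4\log_2\ell)\rfloor+1$. For large $\ell$ we have $8q\le\ell$, so $\binom dq\ge\ell^{4q}>M$ and $(8q)^{-2q}\ge\ell^{-2q}\ge\ell^{-2}M^{-1/2}$. The MC bound holds because \eqref{eq:product} has second moment at most $3/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:krr}}\label{pf:krr}

\begin{proof}
The split into bias, feature error and sampling error follows the pattern of \citet{rudi2017}. Put $g_\lambda=(L+\lambda)^{-1}f_*$. Since $0\preceq L\preceq\kappa^2I$, spectral calculus gives $\|g_\lambda\|\le R\lambda^{r-1}$ and $\ip{g_\lambda}{Lg_\lambda}\le\kappa^{4r-2}R^2$.

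\emph{The feature error.} The identity
\[
\Psi(\nu)=\lambda\sup_{v}\bigl\{2\ip v{(L-L_\nu)g_\lambda}-\ip v{(L_\nu+\lambda)v}\bigr\}
\]
shows that $\Psi$ is convex, so $\E\Psi(\nu)\le\E\Psi(\eta_m)$. Also $\Psi(\nu)\le\|(L-L_\nu)g_\lambda\|^2$. For MC, independence bounds the expectation of the right side by $\kappa^2\ip{g_\lambda}{Lg_\lambda}/m$. For $\nu$, the inequality $\|L-L_\nu\|_{\rm op}\le\sup|K-K_\nu|$ bounds it by $\varepsilon^2\|g_\lambda\|^2$. This proves both estimates of $\E\Psi(\nu)$.

\emph{The bias.} Condition on $\nu$. Let $S=\E\phi(\X)\phi(\X)^\top$ and $w_\lambda=(S+\lambda)^{-1}\E[\phi(\X)Y]$. Then $f_\nu=w_\lambda^\top\phi$ equals $L_\nu(L_\nu+\lambda)^{-1}f_*$, and
\[
f_*-f_\nu=\lambda g_\lambda+\lambda(L_\nu+\lambda)^{-1}(L-L_\nu)g_\lambda.
\]
Hence $B:=\|f_*-f_\nu\|^2\le2R^2\lambda^{2r}+2\Psi(\nu)$.

\emph{The sampling error.} Let $\hat S$ be the empirical version of $S$. Then $\hat w-w_\lambda=(\hat S+\lambda)^{-1}\bar\xi$, where $\bar\xi$ is the average of the centered vectors $\phi(\x_i)(y_i-f_\nu(\x_i))-\lambda w_\lambda$. Since $|\phi|\le\kappa$,
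\[
\E\bigl[|(S+\lambda)^{-1/2}\bar\xi|^2\bigm|\nu\bigr]\le\frac{s^2\tr L_\nu(L_\nu+\lambda)^{-1}+\kappa^2B/\lambda}n.
\]
The trace is concave in $L_\nu$, and $\E L_\nu=L$, so its expectation is at most $d_\lambda$.

Let $\mathcal G$ be the event that $\hat S+\lambda\succeq(S+\lambda)/2$. Apply Lemma~\ref{lem:chernoff} to the matrices $(S+\lambda)^{-1/2}(\phi(\x_i)\phi(\x_i)^\top+\lambda)(S+\lambda)^{-1/2}$. They have mean $I$, norm at most $1+\kappa^2/\lambda$ and dimension at most $2m$. The assumption on $n$ gives $\PP(\mathcal G^c)\le\delta/2$. On $\mathcal G$ we have $\|\hat f-f_\nu\|\le2|(S+\lambda)^{-1/2}\bar\xi|$. Using $\kappa^2/(\lambda n)\le1/8$, we obtain
\[
\E\bigl[\mathbf 1_{\mathcal G}\|\hat f-f_*\|^2\bigr]\le3\,\E B+\frac{8s^2d_\lambda}n\le8\Bigl(R^2\lambda^{2r}+\frac{s^2d_\lambda}n+\E\Psi(\nu)\Bigr).
\]
Markov's inequality at level $\delta/2$ completes the proof.
\end{proof}

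\section{Supplementary Technical Lemmas}

\begin{lemma}[{\citealp[Theorem 5.10]{janson1997}}]\label{lem:hyper}
Let $F$ belong to the $j$th Hermite chaos on $\R^N$, and let $Z$ be standard Gaussian. Then $\|F(Z)\|_p\le(p-1)^{j/2}\|F(Z)\|_2$ for all $p\ge2$.
\end{lemma}

\begin{lemma}[{\citealp[Proposition 8.1.8]{ags2008}}]\label{lem:flow}
Let $(q_\theta)_{\theta\in[0,1]}$ be a weakly continuous family of probability measures on $\R^N$ that solves $\partial_\theta q_\theta+\dv(b_\theta q_\theta)=0$. Suppose that on each compact set $b_\theta$ is bounded and Lipschitz, uniformly in $\theta$, and that $\int_0^1\!\int|b_\theta|\dd q_\theta\dd\theta<\infty$. Then for $q_0$-almost every initial point, the equation $\dot\zeta_\theta=b_\theta(\zeta_\theta)$ has a solution on $[0,1]$, and the map $\zeta_0\mapsto\zeta_\theta$ pushes $q_0$ forward to $q_\theta$.
\end{lemma}

\begin{lemma}[{\citealp{cartier1964,strassen1965}}]\label{lem:strassen}
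Let $\nu$ and $\eta$ be random probability measures on a compact metric space. Suppose that $\E\Phi(\nu)\le\E\Phi(\eta)$ for every weakly continuous convex $\Phi$. Then $\nu$ and $\eta$ can be coupled so that $\E[\eta\mid\nu]=\nu$.
\end{lemma}

\begin{lemma}[{\citealp[Theorem 1.1]{tropp2012}}]\label{lem:chernoff}
Let $A_1,\dots,A_n$ be independent positive semidefinite $M\times M$ matrices with $\E A_i=I$ and $\|A_i\|_{\rm op}\le b$. Then
\[
\PP\Bigl(\lambda_{\min}\Bigl(\frac1n\sum_{i=1}^nA_i\Bigr)\le\frac12\Bigr)\le Me^{-n/(8b)}.
\]
\end{lemma}

\end{document}
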